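\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,algorithm,algorithmic}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\nb}{{\mathsf n}}
\newcommand{\1}{{\mathbf 1}}
\renewcommand{\d}{{\mathrm d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title[Resimulating a point of the Coulomb gas]{Resimulating a point of the planar Coulomb gas: a phase transition at $\beta=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Ginibre ensemble is the case $\beta=2$ of the planar Coulomb gas with quadratic confinement. The last step of its sequential simulation draws one point given all the others, and so does each step of the Gibbs sampler at any $\beta$. We prove that this conditional law has a phase transition at $\beta=4$. For $N\to\infty$ points at fixed density, the distance between a point and its resimulated copy is of order $\sqrt N$ if $\beta<4$, and of order one if $\beta>4$. At $\beta=4$ it is $N^{U/2}$, where $U$ converges to the arcsine law. For $\beta>4$ and a point in the bulk, we compute the exact tail exponent of this distance. We also erase any number $m=o(N)$ of randomly chosen points, and show that most of them can be recovered up to a bounded error if and only if $\beta>4$.
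\end{abstract}

\maketitle

\section{Introduction}

The planar Coulomb gas at inverse temperature $\beta>0$ is the random vector $(X_1,\dots,X_N)$ of $\C^N$ whose density is proportional to
\begin{equation}\label{eq:gas}
\prod_{1\le i<j\le N}|z_i-z_j|^\beta\ \prod_{j=1}^N e^{-\beta|z_j|^2/2}.
\end{equation}
Its points fill the disc of radius $\sqrt N$ with density $1/\pi$. For $\beta=2$ they are the eigenvalues of a complex Gaussian matrix \cite{Gi}, and they form a determinantal process, the truncated Ginibre process. For $\beta=2q$ with $q$ an integer, \eqref{eq:gas} is the squared modulus of the Laughlin wave function at filling $1/q$. No determinantal formula is available when $\beta\ne2$. Nevertheless, local laws \cite{AS} and Gaussian fluctuations of smooth linear statistics \cite{LS,BBNY,Se} are known, and they take the same form at all temperatures.

Determinantal processes are usually simulated one point after the other, by the algorithm of \cite{HKPV}. Decreusefond, Flint and Vergne \cite{DFV} apply it to several versions of the Ginibre process, plot the successive conditional densities, and sample from them by rejection. The last steps are the difficult ones. The densities then develop high peaks \cite{DM}, and Lavancier and Rubak \cite[Remark 3.1]{LR} observe numerically, for a Fourier kernel, that they depend on the whole configuration: of two holes which look alike, one may be a likely place for the next point and the other not. The very last density is explicit for every $\beta$, and it is also the transition density of the Gibbs sampler. This raises a simple question. When all the points but one are known, do they tell where the last one is?

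Our aim is to answer this question for the gas \eqref{eq:gas}, for each fixed $\beta$ and $N\to\infty$. Erase $X_1$, simulate it again given the other points, and let $D_N$ be the distance between the old and the new position. We prove in Theorem~\ref{thm:phases} that $D_N$ is of order $\sqrt N$ for $\beta<4$, that it is tight for $\beta>4$, and that for $\beta=4$,
\[
\PP\big(D_N\le N^{u/2}\big)\longrightarrow\frac2\pi\arcsin\sqrt u,\qquad 0<u<1 .
\]
For $\beta>4$ and $X_1$ in the bulk, Theorem~\ref{thm:tail} shows that the limiting tail of $D_N$ is $r^{-\kappa+o(1)}$, where $\kappa=(\sqrt\beta-2)^2/2$ up to $\beta=16$ and $\kappa=\beta/4-2$ beyond. Theorem~\ref{thm:many} shows that the threshold is the same when $o(N)$ points are erased at once, and that a local algorithm finds most of them when $\beta>4$. Thus a missing particle can be located on a single picture of the Laughlin state at filling $1/3$, but not on a picture of the Ginibre ensemble, and filling $1/2$ is critical. This transition concerns conditional laws. We make no claim on the free energy or on crystallization.

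Earlier work on missing points deals mostly with their number. The outside of a disc determines how many points of the infinite Ginibre process lie inside \cite{GP}. Two reduced Palm measures of this process are singular if their orders differ, and equivalent otherwise \cite{OS}. For Coulomb gases in higher dimension see \cite{Th}, and for a transition in the detection of a missing point of a perturbed lattice see \cite{PS}. The work closest to ours is that of Lambert, Lebl\'e and Zeitouni \cite{LLZ}, extended in \cite{Pe}. It gives the leading order of the maximum of the electrostatic potential for all $\beta$, after \cite{La} for $\beta=2$. We rely on two estimates from \cite{LLZ,Pe}, recalled in Section~\ref{sec:moments}. We know of no earlier result on the localization of the conditional law.

The value $4$ can be guessed as follows. Multiplied by $\sqrt\beta$, the potential is close to a standard log-correlated field, whose peaks in a disc of radius $r$ have height $2\log r$. Erasing a point creates a peak of height $\sqrt\beta\log r$. This is the threshold of multiplicative chaos \cite{Ka} and of freezing \cite{CLD}, and it has an analogue for the detection of a path in a tree \cite{ACHZ}. We borrow from branching processes the use of size-biasing and of a walk along a distinguished branch \cite{LPP}. The formula for $\kappa$ is that of the error exponent of orthogonal signals in Gaussian noise, and our upper bound adapts Gallager's argument \cite{Ga}. The factorization of \eqref{eq:gas} under insertion of points, and the subharmonicity bounds below, are standard; see \cite{BL} and \cite{Am} for recent uses.

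The paper is organized in three parts. Section~\ref{sec:notations} fixes the notations and gathers the estimates on the potential. In Section~\ref{sec:walk}, we compare the conditional density around the erased point with the exponential of a walk of drift proportional to $4-\beta$. The three theorems are stated and proved in Section~\ref{sec:main}.

\section{Notations and known results}\label{sec:notations}

\subsection{The Coulomb gas and its potential}

Throughout, $\beta>0$ is fixed, $N$ is large and $R=\sqrt N$. We write $\B(z,r)$ for the closed disc of center $z$ and radius $r$, $\B_r=\B(0,r)$ and $\rho_0=\pi^{-1}\1_{\B_R}$. The circular law (see \cite[Lemma 2.1]{LLZ}) gives
\begin{equation}\label{eq:circ}
\PP(X_1\in\B_{\tau R})\longrightarrow\tau^2,\qquad 0<\tau<1.
\end{equation}

\begin{defin}
The conditional density of $X_1$ given $X_2,\dots,X_N$ is
\[
p(w)\propto e^{-\beta|w|^2/2}\prod_{j=2}^N|w-X_j|^\beta ,
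\]
and we write $p(A)=\int_Ap$. Given $X_1,\dots,X_N$, the \emph{resimulated point} $X_1'$ is drawn with density $p$, and $D_N=|X_1-X_1'|$.
\end{defin}

Given the other points, $X_1$ and $X_1'$ are independent and have the same law. Hence every guess $\hat z$ built from $X_2,\dots,X_N$ satisfies
\[
\PP(D_N>2r)\le2\,\PP(|\hat z-X_1|>r).
\]
Up to factors $2$, resimulation is therefore the best way to look for $X_1$.

The potentials of the gas with and without $X_1$ are
\[
\Phi(w)=\sum_{j=1}^N\log|w-X_j|-\int\log|w-z|\,\rho_0(z)\,\d z,\qquad
\Psi(w)=\Phi(w)-\log|w-X_1| .
\]
The function $\Psi$ depends only on $X_2,\dots,X_N$. On $\B_R$, the integral equals $|w|^2/2$ plus a constant. So, on this disc, $p$ is proportional to $e^{\beta\Psi}$, and $\Psi(w)+|w|^2/2$ is subharmonic.

Fix a smooth radial probability density $\chi$ supported in $\B_1$, and set
\[
\chi_r=r^{-2}\chi(\cdot/r),\qquad \Phi_r=\Phi*\chi_r,\qquad\Psi_r=\Psi*\chi_r,\qquad L_r=\log|\cdot|*\chi_r .
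\]
The function $L_r(z)=\log r+L_1(z/r)$ is nondecreasing in $r$ and equals $\log|z|$ for $|z|\ge r$. In particular $L_r(z)=\log\max(r,|z|)+O(1)$, so that
\begin{equation}\label{eq:shift}
\Psi_r(w)=\Phi_r(w)-\log\max(r,|w-X_1|)+O(1).
\end{equation}

\begin{lem}\label{lem:sub}
If $\B(w,r)\subset\B_R$, then
\begin{equation}\label{eq:jensen}
\Psi(w)\le\Psi_r(w)+\frac{r^2}2,\qquad e^{\beta\Psi_r(w)}\le\frac C{r^{2}}\int_{\B(w,r)}e^{\beta\Psi}.
\end{equation}
Let $\lambda\ge1$ and $s\in(0,1]$. Let $A\subset\B_{R-\lambda-1}$ be a Borel set and $A^+$ its $1$-neighborhood. Then, with $C$ depending on $\beta,\lambda,s$,
\begin{equation}\label{eq:frac}
\Big(\int_Ae^{\beta\Psi}\Big)^s\le C\int_{A^+}\frac{e^{\beta s\Phi_\lambda(w)}}{\max(\lambda,|w-X_1|)^{\beta s}}\,\d w .
\end{equation}
For $s=1$, one may replace $A^+$ by $A$.
\end{lem}

\begin{proof}
The two bounds \eqref{eq:jensen} are the submean inequality and Jensen's inequality. Let $J=\int_{A^+}e^{\beta s\Psi}$. The same bounds with $r=1$ and $\beta s$ in place of $\beta$ give $\sup_Ae^{\beta s\Psi}\le CJ$. Hence $\int_Ae^{\beta\Psi}\le(CJ)^{1/s-1}J$. It remains to use $\Psi\le\Psi_\lambda+\lambda^2/2$ and \eqref{eq:shift}. For $s=1$, only this last step is needed.
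\end{proof}

\subsection{Exponential moments}\label{sec:moments}

For a density $\rho$ of mass $N$ on $\B_R$, let
\[
F(\mathbf z,\rho)=-\frac12\iint_{u\ne v}\log|u-v|\ \Big(\sum_j\delta_{z_j}-\rho\Big)(\d u)\Big(\sum_j\delta_{z_j}-\rho\Big)(\d v).
\]
Expanding this product shows that \eqref{eq:gas} is proportional to $\exp(-\beta F(\mathbf z,\rho_0)-\beta\sum_j\zeta(z_j))$, for a confining function $\zeta\ge0$ which vanishes on $\B_R$. Define
\[
\mathcal Z(\rho)=\int_{\C^N}\exp\Big(-\beta F(\mathbf z,\rho)-\beta\sum_j\zeta(z_j)\Big)\,\d\mathbf z .
\]
Our first tool is \cite[Proposition 2.6]{LLZ}, which rests on \cite{AS,Se}. It is stated there for the gas contracted to the unit disc. We only need the following special case, in which the perturbations carry a bounded charge and the exponent of the error is left unspecified.

\begin{thm}[See \cite{LLZ}]\label{thm:LLZ}
Let $\tau\in(0,1)$ and $A\ge1$. There exist $\ell_0,C,c>0$ such that the following holds for $N$ large and $\ell\ge\ell_0$. Let $f,g$ be smooth functions of integral zero, supported in $\B_{\tau R}$, whose derivatives of order $i$ are bounded by $A\ell^{-2-i}$ for $0\le i\le4$. Assume that $g$ is supported in $\B(z,\ell)$, where $\B(z,4\ell)\subset\B_{\tau R}$. Then $\rho=\rho_0-f$ and $\rho'=\rho-g$ satisfy
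\[
\Big|\log\frac{\mathcal Z(\rho')}{\mathcal Z(\rho)}-\Big(\frac\beta4-1\Big)\int(\rho'\log\rho'-\rho\log\rho)\Big|\le C\ell^{-c}.
\]
\end{thm}

The second tool concerns one macroscopic average of the potential. It is \cite[Proposition 1]{Pe} for the test function $L_\sigma$; see also \cite[Corollary A.8]{LLZ}.

\begin{thm}[See \cite{LLZ,Pe}]\label{thm:macro}
For fixed $\sigma\in(0,1)$ and $t\in\mathbb R$, the expectation $\E\,e^{t\Phi_{\sigma R}(0)}$ stays bounded as $N\to\infty$.
\end{thm}

We now put Theorem~\ref{thm:LLZ} in the form in which it will be used.

\begin{defin}
A \emph{contrast} is a sum $\Xi=\sum_{i=1}^nt_i\Phi_{r_i}(w_i)$ with deterministic parameters and $\sum t_i=0$. Its \emph{weight} is $\|\Xi\|=\sum|t_i|$. For two contrasts we set
\[
\langle\Xi,\Xi'\rangle=-\frac1\beta\sum_{i,j}t_it_j'\iint\log|u-v|\,\chi_{r_i}(u-w_i)\,\chi_{r_j'}(v-w_j')\,\d u\,\d v .
\]
\end{defin}

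By the estimate on $L_r$, and because the coefficients sum to zero, we have for any $r>0$
\begin{equation}\label{eq:cov}
\langle\Xi,\Xi'\rangle=\frac1\beta\sum_{i,j}t_it'_j\log\frac r{\max(r_i,r_j',|w_i-w_j'|)}+O(\|\Xi\|\,\|\Xi'\|).
\end{equation}
The next proposition follows by iterating Theorem~\ref{thm:LLZ} over the scales, as is done in \cite[Proposition 2.9]{LLZ}.

\begin{prop}\label{prop:gauss}
Let $\tau'\in(0,1)$ and $\sigma=(1-\tau')/20$. There exist $\lambda\ge1$ and $c>0$ such that, for $N$ large, every contrast with $n$ terms, weight at most $10(1+\beta)$, centers in $\B_{\tau'R}$ and radii in $[\lambda,\sigma R]$ satisfies
\[
\Big|\log\E\,e^{\Xi}-\tfrac12\langle\Xi,\Xi\rangle\Big|\le C_n\,(\min_ir_i)^{-c}.
\]
\end{prop}

\begin{proof}
Let $f_*=\beta^{-1}\sum t_i\chi_{r_i}(\cdot-w_i)$. Expanding the square gives
\[
\beta F(\cdot,\rho_0-f_*)=\beta F(\cdot,\rho_0)-\Xi+\tfrac12\langle\Xi,\Xi\rangle .
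\]
So the quantity to be bounded is $|\log\mathcal Z(\rho_0-f_*)-\log\mathcal Z(\rho_0)|$.

We go from $0$ to $f_*$ by modifying one bump at a time. Initially all the bumps have center $0$ and radius $\sigma R$, so their sum vanishes. We move each of them to $w_i$ along a segment, in a bounded number of steps of length at most $\sigma R$. For these steps we put $\ell=2\sigma R$. Then, for $\ell=\sigma R,\sigma R/2,\dots$ and for each $i$ with $r_i<\ell$, we change the $i$-th radius from $\ell$ to $\max(r_i,\ell/2)$.

At each step, the current sum $f$ and its increment $g$ satisfy the hypotheses of Theorem~\ref{thm:LLZ}, with $\tau=(1+\tau')/2$ and a constant $A$ which depends only on $\beta$ and $\chi$. We take $\lambda\ge\ell_0$ large. Since $\int g=0$, the entropy term is at most $C\|g\|_1(\|f\|_\infty+\|g\|_\infty)\le C\ell^{-2}$. Each step thus contributes at most $C\ell^{-c}$, and we sum a geometric series.
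\end{proof}

\section{Conditional density of the last point}\label{sec:walk}

From now on we fix $\tau\in(0,1)$ and call $\Lambda=\B_{\tau R}$ the \emph{bulk}. We write $\PP_\Lambda(E)=\PP(E,\ X_1\in\Lambda)$. Let $\sigma$ and $\lambda$ be given by Proposition~\ref{prop:gauss} for $\tau'=(1+\tau)/2$. The constants $C,c$ may depend on $\beta$ and $\tau$, but not on $N$.

Let $r_k=2^k\lambda$, and let $K$ be the largest integer with $r_K\le\sigma R/10$, so that
\[
K\log2=\tfrac12\log N+O(1).
\]
All the averages used below have their radius in $[\lambda,\sigma R/2]$ and their center within $10r_K$ of $\Lambda$. Proposition~\ref{prop:gauss} therefore applies to them, for $N$ points as well as for $N-1$ points.

The \emph{squares of level $k$} are the cells of the grid $2r_k\mathbb Z^2$, and $\QQ_k$ is the set of those which meet $\Lambda$. If $Q$ has level $k$ and center $a$, we write $\Phi[Q]=\Phi_{r_k}(a)$ and $\Psi[Q]=\Psi_{r_k}(a)$. The area of $Q$ is $|Q|$, and the number of points of the gas in $Q$ is $\nb(Q)$. Finally, $Q_k$ is the square of level $k$ which contains $X_1$.

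\subsection{Number of points in a square}

Proposition~\ref{prop:gauss} deals with deterministic centers, whereas the squares $Q_k$ are random. Some bounds on the number of points allow us to pass from one to the other.

\begin{lem}\label{lem:count}
The following holds uniformly over the squares $Q$ of level $j\le K$ at distance at most $r_K$ from $\Lambda$.
\begin{enumerate}[i)]
\item $\E\,\nb(Q)^q\le C_q|Q|^q$ for every $q\ge1$.
\item $\PP(\nb(Q)=0)\le Ce^{-c|Q|}$.
\item $\E\,\big|\nb(Q)-|Q|/\pi\big|=o(|Q|)$ as $j\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $h_r=L_{2r}-L_r=h_1(\cdot/r)$ is continuous, nonnegative and supported in $\B_{2r}$, and $h_r(0)=\log2$. By \eqref{eq:cov} and Proposition~\ref{prop:gauss}, the contrast
\[
\Delta_r(w)=\Phi_{2r}(w)-\Phi_r(w)=\sum_{i=1}^Nh_r(w-X_i)-\frac{r^2}\pi\int h_1
\]
satisfies $\E\,e^{|\Delta_r(w)|}\le C$ for $\lambda\le r\le r_K$.

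With $r=\lambda$, this bounds all the moments of the number of points in a disc of small fixed radius. Covering $Q$ by such discs gives i). If $j\ge1$ and $Q$ is empty, then $\Delta_{r_j/2}\le-c|Q|$ at the center of $Q$, which gives ii).

For iii), let $Q^-\subset Q\subset Q^+$ be the concentric squares with margins $2r$. Then $\nb(Q)\int h_r$ lies between the integrals of $\sum_ih_r(\cdot-X_i)$ over $Q^-$ and over $Q^+$. Hence
\[
\big|\nb(Q)-|Q|/\pi\big|\le Crr_j+Cr^{-2}\int_{Q^+}|\Delta_r| ,
\]
and we choose $r=\sqrt{\lambda r_j}$.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $F_Q$ denote symmetric functions of $X_1,\dots,X_N$, indexed by squares.
\begin{enumerate}[i)]
\item If $F_Q\ge0$ and $q>1$, then $\E[\1_{X_1\in\Lambda}F_{Q_0}]\le C_q\max_{Q\in\QQ_0}(\E F_Q^q)^{1/q}$.
\item Let $j\to\infty$ with $r_j=o(R)$. If $|F_Q|\le1$ and $\E F_Q\to f$ uniformly in $Q\in\QQ_j$, then $\E[F_{Q_j}\mid X_1\in\Lambda]\to f$.
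\end{enumerate}
\end{lem}

\begin{proof}
By exchangeability,
\[
\E[\1_{Q_j\in\QQ_j}F_{Q_j}]=\frac1N\sum_{Q\in\QQ_j}\E[\nb(Q)F_Q].
\]
For $j=0$ there are at most $CN$ terms, and i) follows from H\"older's inequality and Lemma~\ref{lem:count} i). In the setting of ii), the right-hand side tends to $\tau^2f$ by Lemma~\ref{lem:count} iii). By \eqref{eq:circ}, the events $\{Q_j\in\QQ_j\}$ and $\{X_1\in\Lambda\}$ differ by a set of vanishing probability.
\end{proof}

Since $Q_0$ determines all the $Q_k$, part i) also applies to functions of these squares.

\subsection{Comparison with a walk}

On the event $\{X_1\in\Lambda\}$, let $\nu$ be the multiple of the measure $p$ whose density on $\B_R$ is $e^{\beta(\Psi-\Phi[Q_0])}$. By \eqref{eq:shift} and \eqref{eq:jensen},
\begin{equation}\label{eq:root}
\nu(Q_0)\ge c .
\end{equation}
We cover the bulk by the sets
\[
A_0=\B(X_1,r_0),\qquad A_k=\B(X_1,r_k)\setminus\B(X_1,r_{k-1})\quad(0<k<K),
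\]
and $A_K=\Lambda\setminus\B(X_1,r_{K-1})$. Their masses are governed by the walk
\[
\xi_k=\alpha k+\beta\big(\Phi[Q_k]-\Phi[Q_0]\big),\qquad\alpha=\Big(2-\frac\beta2\Big)\log2 .
\]

\begin{prop}\label{prop:compare}
For $0\le k\le K$ and $u\ge0$,
\[
\PP_\Lambda\big(\nu(A_k)>e^{\xi_k+u}\big)+\PP_\Lambda\big(\nu(Q_k)<e^{\xi_k-u}\big)\le Ce^{-u/2}.
\]
\end{prop}

\begin{proof}
For $Q\in\QQ_k$, let $S(Q)=\int e^{\beta(\Phi_\lambda(w)-\Phi[Q])}\,\d w$. The integral is taken over the concentric square of double side if $k<K$, and over $\Lambda$ if $k=K$. For $Q=Q_k$, this domain contains $A_k$. By \eqref{eq:cov} and Proposition~\ref{prop:gauss}, $\E S(Q)\le Cr_k^{2+\beta/2}$. By \eqref{eq:frac} with $s=1$,
\[
\nu(A_k)\le Cr_k^{-\beta}e^{\beta(\Phi[Q_k]-\Phi[Q_0])}S(Q_k)\le Ce^{\xi_k}\,\frac{S(Q_k)}{r_k^{2+\beta/2}} .
\]
Markov's inequality and Lemma~\ref{lem:transfer} i) with $q=2$ bound the first probability.

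For the second one, we use the fact that $X_1$ rarely falls in a square of small mass. Let $\PP'$ be the law \eqref{eq:gas} with $N-1$ points, and let $Y=(X_2,\dots,X_N)$. On $\{X_1\in\B_R\}$, the joint law of $(X_1,Y)$ is
\[
a_N\,e^{\beta\Psi(w)}\,\d w\,\PP'(\d Y)
\]
for some constant $a_N$. On $\B_{\sqrt{N-1}}$, the function $\Psi$ differs by a constant from the potential of the gas with $N-1$ points. Hence Proposition~\ref{prop:gauss} applies under $\PP'$ to the contrasts of $\Psi$. With $H=\Psi_{\sigma R/2}(0)$, it gives
\begin{equation}\label{eq:first}
c\,(R/r_k)^{\beta/2}\le\E'e^{\beta(\Psi[Q]-H)}\le C\,(R/r_k)^{\beta/2},\qquad Q\in\QQ_k .
\end{equation}
Let $\eta>0$. Call $Q\in\QQ_k$ \emph{light} if $\int_Qe^{\beta\Psi}\le\eta\,r_k^{2+\beta/2}e^{\beta\Psi[Q]}$. This property depends only on $Y$. Let $E$ be the event that $X_1\in\Lambda$ and $Q_k$ is light. There are at most $C(R/r_k)^2$ squares in $\QQ_k$, so
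\[
\E[\1_Ee^{-\beta H}]\le a_N\,\eta\,r_k^{2+\beta/2}\sum_{Q\in\QQ_k}\E'e^{\beta(\Psi[Q]-H)}\le C\eta\,a_NR^{2+\beta/2}.
\]
On the other hand, we apply \eqref{eq:jensen} and \eqref{eq:first} to the squares of level $0$ contained in $\Lambda$, and obtain
\[
\E[\1_{X_1\in\Lambda}e^{-\beta H}]=a_N\,\E'\int_\Lambda e^{\beta(\Psi-H)}\ge c\,a_NR^{2+\beta/2}.
\]
The unknown constant $a_N$ disappears from the ratio of these two bounds. Let $H_0=\Phi_{\sigma R/2}(0)$. When $X_1\in\Lambda$, we have $H=H_0-\log R+O(1)$ by \eqref{eq:shift}. Therefore $\E[\1_Ee^{-\beta H_0}]\le C\eta\,\E e^{-\beta H_0}$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:macro},
\[
\PP(E)^2\le\E[\1_Ee^{-\beta H_0}]\ \E e^{\beta H_0}\le C\eta .
\]
Finally $\Psi[Q_k]=\Phi[Q_k]-\log r_k+O(1)$. So if $Q_k$ is not light, then $\nu(Q_k)\ge c\eta e^{\xi_k}$. We take $\eta=e^{-u}/c$.
\end{proof}

The increments of $\xi$ are not independent, but they behave as those of a Gaussian random walk.

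\begin{prop}\label{prop:walk}
\leavevmode
\begin{enumerate}[i)]
\item For each $\varepsilon>0$ there are $C,c>0$ such that, for $0\le i\le k\le K$ and $u\ge0$,
\[
\PP_\Lambda\big(|\xi_k-\xi_i-\alpha(k-i)|>\varepsilon(k-i)+u\big)\le Ce^{-c(k-i+u)} .
\]
\item Let $n\to\infty$ with $n\le K$. Conditionally on $X_1\in\Lambda$, the linear interpolation of
\[
\frac kn\longmapsto\frac{\xi_k-\alpha k}{\sqrt{\beta n\log2}},\qquad0\le k\le n,
\]
converges in law in $C[0,1]$ to a standard Brownian motion.
\end{enumerate}
\end{prop}

\begin{proof}
Consider first deterministic nested squares $P_k\in\QQ_k$. By \eqref{eq:cov}, for $i\le k\le k'$,
\begin{equation}\label{eq:bm}
\big\langle\Phi[P_k]-\Phi[P_i],\,\Phi[P_{k'}]-\Phi[P_i]\big\rangle=\frac{(k-i)\log2}\beta+O(1).
\end{equation}
Chernoff's bound with a small fixed parameter gives the estimate in i) for these squares. Lemma~\ref{lem:transfer} i) transfers it to the $Q_k$.

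By \eqref{eq:bm}, the variables $\pm(\Phi[P_k]-\Phi[P_i])/\sqrt{k-i}$ have bounded exponential moments. Lemma~\ref{lem:transfer} i) then gives
\[
\E\big[\1_{X_1\in\Lambda}(\Phi[Q_k]-\Phi[Q_i])^4\big]\le C(k-i)^2 .
\]
This proves tightness in ii), by Kolmogorov's criterion. It also shows that the first $j=\lfloor\sqrt n\rfloor$ steps are negligible. Take a fixed linear combination of the variables $(\Phi[P_{\lfloor sn\rfloor}]-\Phi[P_j])/\sqrt n$, for finitely many $s\in(0,1]$. It is a contrast of vanishing weight, whose radii are at least $r_j\to\infty$. By Proposition~\ref{prop:gauss} and \eqref{eq:bm}, its Laplace transform converges to the required Gaussian one, uniformly in $P_j$. Lemma~\ref{lem:transfer} ii) now gives the convergence of the finite-dimensional laws.
\end{proof}

\section{Resimulation of the Coulomb gas}\label{sec:main}

\subsection{The three phases}

The drift $\alpha$ changes sign at $\beta=4$. The maximum of the walk is thus reached near its end for $\beta<4$, near its start for $\beta>4$, and at a random intermediate time for $\beta=4$. This determines the jump $D_N$, and also the height $p(X_1)$ of the conditional density at the true position. Below, $\mathcal N$ is a standard Gaussian variable and $\Rightarrow$ denotes convergence in law.

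\begin{thm}\label{thm:phases}
Consider the gas \eqref{eq:gas} with $\beta$ fixed and $N\to\infty$.
\begin{enumerate}[i)]
\item If $\beta<4$, then $\log(D_N/\sqrt N)$ is tight, and
\[
\frac{\log p(X_1)+(1-\beta/4)\log N}{\sqrt{(\beta/2)\log N}}\Rightarrow\mathcal N .
\]
\item If $\beta=4$, then $\log D_N/\log\sqrt N$ converges in law to the arcsine distribution on $[0,1]$, and
\[
\frac{\log p(X_1)}{\sqrt{2\log N}}\Rightarrow-|\mathcal N| .
\]
\item If $\beta>4$, then $D_N$ and $\log p(X_1)$ are tight.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:circ}, the probability that $X_1$ or $X_1'$ is outside $\Lambda$ is at most $2(1-\tau^2)+o(1)$. We may discard these events, provided that we let $\tau\to1$ at the end.

We begin with two remarks. First, conditioning on $X_2,\dots,X_N$ gives $\PP_\Lambda(p(\Lambda)\le\eta)\le\eta$. Outside this event,
\begin{equation}\label{eq:total}
\max_{k\le K}\nu(Q_k)\le\nu(\C)\le\eta^{-1}\sum_{k\le K}\nu(A_k).
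\end{equation}
Second, we claim that
\begin{equation}\label{eq:height}
\log p(X_1)+\log\nu(\C)\quad\text{is tight on }\{X_1\in\Lambda\}.
\end{equation}
Indeed, $p(X_1)\nu(\C)$ is the density of $\nu$ at $X_1$. By \eqref{eq:jensen} it is at most $C\nu(A_0)$, which is tight by Proposition~\ref{prop:compare}. Conversely, each square $Q$ of level $0$ satisfies $\int_Qp\,\1_{p\le\eta p(Q)}\le4\lambda^2\eta\,p(Q)$. Summing over $Q$ gives $\PP(p(X_1)\le\eta p(Q_0))\le4\lambda^2\eta$, and we conclude with \eqref{eq:root}.

\smallskip
i) Here $\alpha>0$. Let $n\le K$ and $u\ge0$. For each $k\le n$, apply Proposition~\ref{prop:compare} with $u/2+\alpha(n-k)/4$ in place of $u$, and Proposition~\ref{prop:walk} i) with $\varepsilon=\alpha/4$ and $u/2$. The exceptional probabilities add up to at most $Ce^{-cu}$. Outside these events,
\begin{equation}\label{eq:sub}
\nu(Q_n)\ge e^{\xi_n-u},\qquad\nu(A_k)\le e^{\xi_n+u-\alpha(n-k)/2}\quad(0\le k\le n).
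\end{equation}
In particular,
\begin{equation}\label{eq:spread}
p\big(\B(X_1,r_j)\big)\le Ce^{2u-\alpha(n-j)/2}\,p(Q_n),\qquad j<n .
\end{equation}
With $n=K$ and $u=\alpha(K-j)/8$, we get $\PP_\Lambda(D_N\le r_j)\le Ce^{-c(K-j)}$. Since $D_N\le2R$ when both points are in the bulk, $\log(D_N/R)$ is tight. By \eqref{eq:total}, \eqref{eq:height} and \eqref{eq:sub}, $\log p(X_1)+\xi_K$ is tight on $\{X_1\in\Lambda\}$. The Gaussian limit follows from Proposition~\ref{prop:walk} ii), because $\alpha K=(1-\beta/4)\log N+O(1)$.

\smallskip
ii) Here $\alpha=0$. Apply Proposition~\ref{prop:compare} with $u=4\log K$. Outside an event of probability $O(1/K)$,
\begin{equation}\label{eq:crit}
\nu(A_k)\le K^4e^{\xi_k},\qquad\nu(Q_k)\ge K^{-4}e^{\xi_k}\qquad(0\le k\le K).
\end{equation}
Let $k^*$ be the first index at which $(\xi_k)_{k\le K}$ is maximal. A Brownian motion on $[0,1]$ has almost surely a unique maximizer, which has the arcsine law, and its maximum has the law of $|\mathcal N|$. By Proposition~\ref{prop:walk} ii), conditionally on $X_1\in\Lambda$, the ratio $k^*/K$ converges to the arcsine law and $\xi_{k^*}/\sqrt{2\log N}\Rightarrow|\mathcal N|$. Moreover, for each $\varepsilon>0$, with probability tending to one,
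\[
\xi_k\le\xi_{k^*}-K^{1/4}\qquad\text{whenever }|k-k^*|>\varepsilon K .
\]
On these events,
\[
\sum_{|k-k^*|>\varepsilon K}p(A_k)\le\sum_{|k-k^*|>\varepsilon K}\frac{\nu(A_k)}{\nu(Q_{k^*})}\le(K+1)K^8e^{-K^{1/4}}\longrightarrow0 .
\]
So, when $X_1'\in\Lambda$, the index $k$ such that $X_1'\in A_k$ satisfies $(k-k^*)/K\to0$ in probability. In particular $k=0$ has vanishing probability. For $k\ge1$ we have $\log D_N=k\log2+O(1)$, which proves the arcsine law. The limit of $\log p(X_1)$ follows from \eqref{eq:total}, \eqref{eq:height} and \eqref{eq:crit}.

\smallskip
iii) Here $\alpha<0$. The union bound used in i), with increments counted from $0$, shows that outside an event of probability $Ce^{-cu}$,
\[
\nu(A_k)\le e^{u-|\alpha|k/2}\qquad(0\le k\le K).
\]
By \eqref{eq:root}, $p(A_k)\le C\nu(A_k)$, so $D_N$ is tight. By \eqref{eq:root} and \eqref{eq:total}, $\log\nu(\C)$ is tight, and by \eqref{eq:height} so is $\log p(X_1)$.
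\end{proof}

\subsection{Length of the jump for $\beta>4$}

In the localized phase, a jump of length $r$ requires two things. The peak of the potential at $X_1$ must be lower than usual, and another peak of the same height must appear at distance $r$. Balancing their costs leads to the exponent
\[
\kappa=\begin{cases}\frac12(\sqrt\beta-2)^2&\text{if }4<\beta\le16,\\[2pt]\frac\beta4-2&\text{if }\beta\ge16.\end{cases}
\]

\begin{thm}\label{thm:tail}
Let $\beta>4$, $\tau\in(0,1)$ and $\varepsilon>0$, and set $T_N(r)=\PP(D_N>r,\ |X_1|\le\tau\sqrt N)$. For all sufficiently large $r$,
\[
r^{-\kappa-\varepsilon}\le\liminf_{N\to\infty}T_N(r)\le\limsup_{N\to\infty}T_N(r)\le r^{-\kappa+\varepsilon}.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $t=\min(1,\sqrt\beta/2-1)$, $s=1/(1+t)$ and $\theta=\beta st$. Take $4\le k<K$ and write $r=r_k$. For $Q\in\QQ_0$ with center $a$, put
\[
U=\Phi_\lambda(a)-\Phi_r(a),\qquad I=\int_{r/4\le|w-a|\le2r}e^{\beta s(\Phi_\lambda(w)-\Phi_r(a))}\,\d w,
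\]
and $J_Q=r^{-\beta s}e^{-\beta sU}I$. When $X_1\in Q$, the domain of $I$ contains $A_k^+$. By \eqref{eq:frac} and \eqref{eq:root},
\[
p(A_k)\le C\min(1,J_{Q_0}^{1/s})\le C\min(1,J_{Q_0}^t).
\]
Let $w$ be in the domain of $I$, and $V=\Phi_\lambda(w)-\Phi_r(a)$. By \eqref{eq:cov}, $\langle U,U\rangle$ and $\langle V,V\rangle$ equal $\beta^{-1}\log r+O(1)$, while $\langle U,V\rangle=O(1)$. H\"older's inequality and Proposition~\ref{prop:gauss} give
\begin{align*}
\E J_Q^t=r^{-\theta}\,\E[e^{-\theta U}I^t]&\le r^{-\theta}\,(\E e^{-\theta U})^{1-t}\,(\E[e^{-\theta U}I])^t\\
&\le Cr^{-\theta+\theta^2/(2\beta)+t(2+\beta s^2/2)} .
\end{align*}
The last exponent equals $2t-\frac{\beta t}{2(1+t)}=-\kappa$. We apply Lemma~\ref{lem:transfer} i) to $\min(1,J_Q^t)$ with $q$ close to $1$, and obtain $\PP_\Lambda(X_1'\in A_k)\le Cr_k^{-\kappa/q}$. We sum over $k$. Since $\PP(D_N>r_{K-1})\to0$ by Theorem~\ref{thm:phases} iii), the upper bound follows.

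\smallskip
\emph{Lower bound.} By monotonicity, we may take $r=r_k$. Set now
\[
s=2/\sqrt\beta,\qquad b=\max(1/2,s),\qquad\text{so that}\qquad\tfrac\beta2\big((1-b)^2+b^2\big)=\kappa+2 .
\]
Fix a small $\delta>0$ and let $j=\lceil\delta k\rceil$, so that $r_j$ is of order $r^\delta$. In what follows, $k$ is large given $\delta$, and $N$ is large given $k$. The constants in exponents such as $C\delta$ do not depend on $\delta$.

Consider two squares $Q\subset\Lambda$ and $Q'$ of level $j$, whose centers $a,a'$ satisfy $4r\le|a-a'|\le5r$. There are at least $cNr^{2-4\delta}$ such pairs. Let $\Omega=\B(a,6r)$. If $X_1\in Q$, the disc $\B(X_1,r)$ and the various squares $Q'$ are disjoint subsets of $\Omega$. Hence $1-p(\B(X_1,r))\ge\sum_{Q'}p(Q')/p(\Omega)$, and
\begin{equation}\label{eq:pairs}
T_N(r)\ge\sum_{Q,Q'}\E\Big[\1_{X_1\in Q}\,\frac{p(Q')}{p(\Omega)}\Big].
\end{equation}

Fix a pair. For $v\in\{a,a'\}$, let $\Omega_j(v)=\B(v,r_j)$, and let $\Omega_i(v)=\B(v,r_i)\setminus\B(v,r_{i-1})$ for $j<i\le k$. We add the rest of $\Omega$ to $\Omega_k(a)$, so that these sets form a partition of $\Omega$. Define
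\[
U_i(v)=\Phi_{r_i}(v)-\Phi_r(a),\qquad I_i(v)=\int_{\Omega_i(v)^+}e^{\beta s(\Phi_\lambda(w)-\Phi_{r_i}(v))}\,\d w ,
\]
and $b(a)=b-1$, $b(a')=b$. Let $G$ be the event that, for both values of $v$ and all $j\le i\le k$,
\[
\big|U_i(v)-b(v)\log(r/r_i)\big|\le\delta\log r,\qquad I_i(v)\le r^\delta r_i^4 .
\]
This event is symmetric in $X_1,\dots,X_N$.

To estimate its probability, let $\Theta=\beta(b-1)U_j(a)+\beta bU_j(a')$, and let $\tilde\PP$ have density $e^\Theta/\E e^\Theta$ with respect to $\PP$. By Proposition~\ref{prop:gauss}, every contrast $\Xi$ with two terms and weight at most $2\beta$ satisfies
\[
\log\tilde\E e^\Xi=\langle\Theta,\Xi\rangle+\tfrac12\langle\Xi,\Xi\rangle+O(1).
\]
By \eqref{eq:cov},
\[
\langle\Theta,U_i(v)\rangle=b(v)\log(r/r_i)+O(1),\qquad\langle U_i(v),U_i(v)\rangle\le\beta^{-1}\log r+O(1).
\]
By Chernoff's bound, each condition on $U_i(v)$ fails with $\tilde\PP$-probability at most $Cr^{-\beta\delta^2/2}$. Next, for $w\in\Omega_i(v)^+$ and $V=\Phi_\lambda(w)-\Phi_{r_i}(v)$, formula \eqref{eq:cov} gives $\langle\Theta,V\rangle=O(1)$ and $\langle V,V\rangle=\beta^{-1}\log r_i+O(1)$. So $\tilde\E I_i(v)\le Cr_i^{2+\beta s^2/2}=Cr_i^4$, and each condition on $I_i(v)$ fails with $\tilde\PP$-probability at most $Cr^{-\delta}$. There are $O(\log r)$ conditions, hence $\tilde\PP(G)\ge1/2$. Moreover $\E e^\Theta\ge c(r/r_j)^{\kappa+2}$, and $e^\Theta\le(r/r_j)^{2(\kappa+2)}r^{\beta\delta}$ on $G$. Therefore
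\[
\PP(G)=\E e^\Theta\ \tilde\E[\1_Ge^{-\Theta}]\ge r^{-\kappa-2-C\delta}.
\]
By Lemma~\ref{lem:count} ii), $\PP(\nb(Q)=0)$ is smaller than any power of $r^{-1}$. By exchangeability,
\begin{equation}\label{eq:good}
\PP(G,\ X_1\in Q)=\frac1N\,\E[\nb(Q)\1_G]\ge\frac1{2N}\,r^{-\kappa-2-C\delta}.
\end{equation}

Assume now that $G$ holds and that $X_1\in Q$. The quantity $\max(\lambda,|w-X_1|)$ is at least $cr_ir^{-\delta}$ on $\Omega_i(a)^+$, and at least $r$ on $\Omega_i(a')^+$. In both cases, \eqref{eq:frac} gives
\[
\int_{\Omega_i(v)}e^{\beta(\Psi-\Phi_r(a))}\le r^{C\delta}\,r^{-\beta}\,(r/r_i)^{\beta b}\,r_i^{4/s}\le r^{\beta(b-1)+C\delta},
\]
because $\beta b\ge\beta s=4/s$. On the other hand, by \eqref{eq:shift} and \eqref{eq:jensen},
\[
\int_{Q'}e^{\beta(\Psi-\Phi_r(a))}\ge c\,r^{-\beta}e^{\beta U_j(a')}\ge r^{\beta(b-1)-C\delta}.
\]
Since the partition has $O(\log r)$ pieces, $p(Q')/p(\Omega)\ge r^{-C\delta}$. Inserting this and \eqref{eq:good} in \eqref{eq:pairs} gives $T_N(r)\ge r^{-\kappa-C\delta}$, and $\delta$ is arbitrary.
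\end{proof}

\subsection{Several missing points}

We finally erase $X_1,\dots,X_m$, where $1\le m=m_N=o(N)$. By exchangeability, this amounts to erasing $m$ points chosen uniformly at random. Their typical spacing is $\sqrt{N/m}$.

\begin{defin}
A \emph{list} is a set of at most $m$ points of $\C$ which is a measurable function of $X_{m+1},\dots,X_N$ and of independent random variables. We denote by $S_N(d)$ the supremum, over all lists, of the expected proportion of erased points which lie within distance $d$ of the list.
\end{defin}

This expected proportion is also the probability that $X_1$ lies within distance $d$ of the list. For $\beta>4$, a good list is made of the high local maxima of a truncated potential. Choose $b\in(2/\sqrt\beta,1)$, so that $\beta b^2/2>2$. Choose then $\delta>0$ such that $(\frac12-\delta)\beta b^2/2>1$, and set
\[
\ell=(N/m)^{1/2-\delta},\qquad h=L_\ell-L_\lambda .
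\]
Note that $\ell\to\infty$ and $\ell=o(R)$. The function $h$ vanishes for $|z|\ge\ell$, and equals $\log\ell-\log\max(\lambda,|z|)+O(1)$ for $|z|\le4\ell$. Let $\mathcal V$ be the set of centers of the squares of $\QQ_0$.

\begin{algorithm}[h]
\caption{Recovery of the erased points for $\beta>4$}\label{algo}
\begin{algorithmic}
\FOR{$v\in\mathcal V$}
\STATE $\Gamma(v)\leftarrow\frac1\pi\int h-\sum_{j>m}h(v-X_j)$
\ENDFOR
\STATE {\bf select} each $v\in\mathcal V$ such that $\Gamma(v)\ge b\log\ell$ and $v$ maximizes $\Gamma$ on $\mathcal V\cap\B(v,2\ell)$, ties being broken in a fixed order
\IF{more than $m$ points are selected}
\STATE keep $m$ of them, chosen uniformly at random
\ENDIF
\RETURN the points which remain
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:many}
Consider the gas \eqref{eq:gas} with $\beta$ fixed, and let $1\le m=o(N)$.
\begin{enumerate}[i)]
\item If $\beta>4$, then $\lim_{d\to\infty}\liminf_{N\to\infty}S_N(d)=1$.
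\item If $\beta\le4$, then $S_N(d)\to0$ for every fixed $d$. If $\beta<4$, then even $S_N(d_N)\to0$ whenever $d_N=o(\sqrt{N/m})$.
\end{enumerate}
\end{thm}

\begin{proof}
i) We analyze Algorithm~\ref{algo}, starting from the identity
\[
\Gamma(v)=\Phi_\lambda(v)-\Phi_\ell(v)+\sum_{i\le m}h(v-X_i).
\]
The selected points are more than $2\ell$ apart. So at most $m$ of them lie within distance $\ell$ of an erased point. The others satisfy $\Phi_\lambda(v)-\Phi_\ell(v)\ge b\log\ell$. By Proposition~\ref{prop:gauss} and Chernoff's bound, their expected number is at most $CN\ell^{-\beta b^2/2}=o(m)$. The probability that the last step discards the selected point closest to $X_1$ therefore tends to zero.

It remains to find a selected point close to $X_1$. Let $d=r_{i_0}$ be large and fixed. For $a\in\mathcal V$, consider the inequalities
\begin{gather*}
\Phi_\ell(a)-\Phi_\lambda(a)\le\tfrac{1-b}2\log\ell,\qquad\Phi_{r_i}(a)-\Phi_\lambda(a)\le\tfrac{1-b}2\log r_i,\\
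\Phi_\lambda(v)-\Phi_{r_i}(a)+\Phi_\ell(a)-\Phi_\ell(v)\le b\log r_i,
\end{gather*}
for all $i$ with $d\le r_i\le3\ell$ and all $v\in\mathcal V$ with $r_i\le|v-a|<2r_i$. By \eqref{eq:cov}, the last two contrasts satisfy $\langle\Xi,\Xi\rangle=\beta^{-1}\log r_i+O(1)$, and the first one satisfies the same estimate with $\ell$ in place of $r_i$. The probability that one of the inequalities fails is thus at most
\[
C\ell^{-c}+C\sum_{i\ge i_0}\big(r_i^{-c}+r_i^{2-\beta b^2/2}\big)\le Cd^{-c}.
\]
By Lemma~\ref{lem:transfer} i), a bound of the same form holds under $\PP_\Lambda$ when $a$ is the center of $Q_0$. By Lemma~\ref{lem:count} i) and exchangeability, the $\PP_\Lambda$-probability that another erased point lies within $5\ell$ of $X_1$ is at most $Cm\ell^2/N$, which tends to zero.

Outside these events, $X_1$ is the only erased point which contributes to $\Gamma$ on $\B(a,3\ell)$. We then have $\Gamma(a)\ge b\log\ell$. For $v\in\mathcal V\cap\B(a,3\ell)$ with $d\le r_i\le|v-a|<2r_i$, we have
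\[
\Gamma(v)-\Gamma(a)\le\Big(b+\frac{1-b}2-1\Big)\log r_i+C<0 .
\]
So the maximizer of $\Gamma$ on $\mathcal V\cap\B(a,3\ell)$ is within distance $d$ of $a$, and it is selected. This gives $\liminf_NS_N(d+2\lambda)\ge\tau^2-Cd^{-c}$. We let $d\to\infty$ and then $\tau\to1$.

\smallskip
ii) Let $d$ be fixed if $\beta=4$, and $d=d_N$ if $\beta<4$. Let $n\le K$ be the largest level with $r_n\le\sqrt{N/m}$. Then $n\to\infty$ and $d/r_n\to0$. We claim that, on $\{X_1\in\Lambda\}$,
\begin{equation}\label{eq:flat}
\frac{p(\B(X_1,2d))}{p(Q_n)}\longrightarrow0\quad\text{in probability}.
\end{equation}
For $\beta<4$, this follows from \eqref{eq:spread}. For $\beta=4$, Propositions~\ref{prop:compare} and \ref{prop:walk} i) show that $\nu(\B(X_1,2d))$ is tight. As in \eqref{eq:crit}, with probability tending to one,
\[
\nu(Q_n)=\max_{k\le n}\nu(Q_k)\ge n^{-4}\exp\big(\max_{k\le n}\xi_k\big),
\]
and this tends to infinity in probability by Proposition~\ref{prop:walk} ii).

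Consider any list, and let $M\ge1$. Call $Q\in\QQ_n$ \emph{crowded} if more than $M$ points of the list lie within distance $d$ of $Q$. There are at most $9m/M$ crowded squares. Let $e(Q)$ be the number of erased points in $Q$. By Lemma~\ref{lem:count} i),
\[
\E\sum_{Q\in\QQ_n}e(Q)^2\le m+\frac{m^2}{N(N-1)}\sum_{Q\in\QQ_n}\E\,\nb(Q)^2\le m+\frac{Cm^2r_n^2}N\le Cm .
\]
The erased points are exchangeable given the list. By the Cauchy--Schwarz inequality,
\[
\PP_\Lambda(Q_n\text{ is crowded})\le\frac1m\,\E\sum_{Q\text{ crowded}}e(Q)\le\frac C{\sqrt M}.
\]

We now condition on $X_2,\dots,X_N$ and on the list. The density of $X_1$ is then $p$. Let $\eta>0$, let $Q\in\QQ_n$ be a square which is not crowded, and let
\[
W_Q=\{w\in Q:\ p(\B(w,2d))\le\eta\,p(Q)\}.
\]
A disc of radius $d$ which meets $W_Q$ has $p$-mass at most $\eta\,p(Q)$. So the part of $W_Q$ which lies within distance $d$ of the list has mass at most $M\eta\,p(Q)$. Summing over $Q$ and using \eqref{eq:flat}, we obtain
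\[
\limsup_{N\to\infty}S_N(d)\le1-\tau^2+\frac C{\sqrt M}+M\eta .
\]
We let $\eta\to0$, then $M\to\infty$, and finally $\tau\to1$.
\end{proof}

For the Ginibre ensemble in particular, no rule locates a positive proportion of $o(N)$ missing points with an error negligible compared with their spacing. For $\beta>4$, on the contrary, a truncated potential is enough to find most of them up to a bounded error.

\end{document}
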